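# One Inequality, Used Twice: A Short Proof of FDR Control for Optimized Conformal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Bai and Jin (2024), by which Optimized Conformal Selection (OptCS) controls the false discovery rate (FDR) even when its scores are built from the calibration and test data. The original proof derives the conditional law of the scores given an unordered sample, and analyzes three pruning rules by three different arguments. We prove the full theorem by applying one elementary inequality twice: first to the pruning variable, then to the empirical distribution of the scores. The inequality is a distribution-function form of a lemma of Blanchard and Roquain, and we prove it in three lines. The argument treats all pruning rules together, allows ties, and uses no leave-one-out identity, positive regression dependence or stochastic rounding. The same inequality gives a direct proof for the full-data procedure OptCS-Full.

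***Keywords:*** Conformal selection, false discovery rate, randomized pruning, exchangeability.

## 1 Introduction

Conformal inference turns the output of a prediction model into a valid p-value by ranking a test score among calibration scores (Vovk et al., 2005). Conformal selection (Jin and Candès, 2023b) uses such p-values to screen candidates. From labeled data $\{(X_i,Y_i)\}_{i=1}^n$, test features $\{X_{n+j}\}_{j=1}^m$ and thresholds $\{c_{n+j}\}_{j=1}^m$, it returns a set $\mathcal S\subseteq\{1,\dots,m\}$ satisfying

$$
\mathrm{FDR}:=\sum_{j=1}^m\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal S,\ Y_{n+j}\le c_{n+j}\}}{1\vee|\mathcal S|}\right]\le q \tag{1}
$$

at a chosen level $q\in(0,1)$.

Bai and Jin (2024) showed that (1) remains attainable when the score is trained or selected on the data it is applied to. Their procedure, OptCS, compares each p-value with its own threshold and then prunes the survivors. The pruning can be heterogeneous, homogeneous or deterministic. Existing analyses use different tools for the p-values and for the pruning, and most also separate the pruning rules. We show that one tool is enough.

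**Our contributions.**

- **One argument for all pruning rules.** From the viewpoint of a single test point, each rule makes the selection set a decreasing function of one scalar. No analysis of dependence among the pruning variables is needed.
- **One inequality for the whole theorem.** The inequality that integrates out this scalar also handles the conformal ranks. Section 3 states it, and Appendices B.1 and B.2 give the complete proof without invoking any result from multiple testing or conformal inference.
- **A direct treatment of full-data training.** Section 4 obtains the guarantee for OptCS-Full from a single application of the inequality.

The theorem is due to Bai and Jin, and the inequality is in substance known (Section 2.3). Our contribution is the reduction of the theorem to this inequality alone. Table 1 compares the proof with the other routes we know.

| Route | Heterogeneous | Homogeneous | Deterministic | P-values |
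|---|---|---|---|---|
| Bai and Jin (2024) | leave-one-out argument | PRDS lemma, summation by parts | direct bound | conditional law of the scores, rank inequality |
| Randomized e-BH | stochastic rounding | sorting, joint stochastic rounding | e-BH bound | exchangeability, rank inequality |
| Weighted BH | BH theorem under PRDS | same | same | exchangeability, rank inequality |
| This paper | Lemma 2 | same | same | exchangeability, Lemma 2 again |

*Table 1: Ingredients of each route. BH is the Benjamini–Hochberg procedure, e-BH is its analogue for e-values, and PRDS is positive regression dependence on a subset.*

## 2 Preliminaries

### 2.1 Recap: Optimized conformal selection

Write $n=n_1+n_2$. The first $n_1\ge0$ labeled points are preparatory, and the other $n_2$ are used for calibration. With $Z_i=(X_i,Y_i)$ and $\hat Z_{n+j}=(X_{n+j},c_{n+j})$, the observed input is

$$
D=(Z_1,\dots,Z_n,\hat Z_{n+1},\dots,\hat Z_{n+m}).
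$$

Thresholds may be random. Any threshold on which a score depends is counted among the features of its observation.

OptCS is specified by two measurable functionals of an input $\mathbf z\in(\mathcal X\times\mathcal Y)^{n+m}$. For each $j\in[m]:=\{1,\dots,m\}$, the score-generating functional returns real scores $\mathcal V^{(j)}_i(\mathbf z)$ for $n_1<i\le n+m$. The auxiliary functional returns a number $\mathcal R_j(\mathbf z)>0$. The procedure computes

$$
p_j=\frac{1+\sum_{i=n_1+1}^n\mathbf 1\{\mathcal V_i^{(j)}(D)\le \mathcal V_{n+j}^{(j)}(D)\}}{n_2+1},
\qquad \hat R_j=\mathcal R_j(D). \tag{2}
$$

It outputs $\mathcal S=A(r^*)$, where

$$
A(r)=\{\ell\in[m]: p_\ell\le q\hat R_\ell/m,\ \ \xi_\ell\hat R_\ell\le r\},
\qquad r^*=\max\{r\in\{0,\dots,m\}:|A(r)|\ge r\}. \tag{3}
$$

The pruning variables $\xi_\ell$ are independent of the data. They are i.i.d. $\mathrm{Unif}[0,1]$ under *heterogeneous* pruning, all equal to one $\mathrm{Unif}[0,1]$ variable under *homogeneous* pruning, and all equal to $1$ under *deterministic* pruning.

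### 2.2 Challenges in proving FDR control

In the $j$-th term of (1), the denominator depends on the pruning variable that decides whether $j$ is selected. Under heterogeneous pruning, one usually removes this dependence by setting $\xi_j$ to zero, which does not change $\mathcal S$ when $j\in\mathcal S$. This does not help under homogeneous pruning, since the other coordinates still equal $\xi_j$. We instead move $\xi_j$, together with all its copies, *up* to the edge of the range in which $j$ can be selected. The selection set can only shrink along the way.

A second difficulty is that $p_j$ is compared with a threshold computed from the same data. We handle this by averaging over the position of the test point.

**Notations.** Let $\mathcal I_j=\{n_1+1,\dots,n,n+j\}$. A permutation $\pi$ of $\mathcal I_j$ is extended by the identity elsewhere, and $\mathbf z^\pi=(z_{\pi(i)})_{i=1}^{n+m}$. We call $(\hat{\mathbf z},\mathbf z)$ a *$j$-th null pair* if the two inputs agree outside position $n+j$, where $\hat{\mathbf z}$ has $(x_{n+j},c_{n+j})$ and $\mathbf z$ has $(x_{n+j},y_{n+j})$ with $y_{n+j}\le c_{n+j}$. Let $D_j$ be $D$ with $\hat Z_{n+j}$ replaced by $Z_{n+j}$. Then $(D,D_j)$ is a $j$-th null pair on the event $H_j=\{Y_{n+j}\le c_{n+j}\}$.

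### 2.3 Related work

**Conditional calibration and pruning.** Individual thresholds with heterogeneous pruning come from Fithian and Lei (2022). Jin and Candès (2023a) analyze all three rules, and Bai and Jin (2024, Appendix B.5) adapt their argument. Huo et al. (2025) prove a related guarantee for permutation p-values. We keep the outer structure of these proofs: integrate out the pruning, then pass to the true label on the null event.

**Randomized testing with e-values.** The shortest existing route we know treats $\mathbf 1\{p_j\le q\hat R_j/m\}/(q\hat R_j/m)$ as an e-value. The pruning rules then become e-BH (Wang and Ramdas, 2022) and its two randomized versions; see Lee and Ren (2024, Appendix C.3) and Bai and Ramdas (2026, Remark 4.3). Xu and Ramdas (2023) justify the randomized versions by stochastic rounding. For a common uniform variable, their rounding level is an explicit form of the edge point in Section 2.2. They also point out an alternative through weighted BH (Ignatiadis et al., 2024), which rests on the BH theorem under PRDS (Benjamini and Yekutieli, 2001). On either route, the cited theorem carries the pruning analysis, and the validity of the e-values needs a separate proof.

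**Super-uniformity lemmas.** The closest antecedent of our tool is Lemma 3.2(i) of Blanchard and Roquain (2008). It states that $\mathbb E[\mathbf 1\{U\le t\,g(U)\}/g(U)]\le t$ for $t>0$, a super-uniform $U$ and a nonincreasing $g\ge 0$. They apply it to independent p-values, and use a different part of their lemma under positive dependence. Lemma 2 merges this bound with the classical inequality $\mathbb P(F(T)\le t)\le t$ for a variable $T$ with distribution function $F$. The finite version of the latter underlies permutation and conformal p-values (Vovk et al., 2005; Harrison, 2012). Proving such bounds at an extreme point is an idea from these sources, and averaging over positions is standard in conformal inference.

## 3 FDR control from one inequality

### 3.1 General conditions

The three conditions below are those of Bai and Jin (2024, Section 3.1), in our notation. Each is required for every $j\in[m]$, every $j$-th null pair $(\hat{\mathbf z},\mathbf z)$, every input $\mathbf w$ and every permutation $\pi$ of $\mathcal I_j$.

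**Definition 1 (Monotonicity for the null).** $\mathcal V^{(j)}_{n+j}(\hat{\mathbf z})\ge\mathcal V^{(j)}_{n+j}(\mathbf z)$, and $\mathcal V^{(j)}_i(\hat{\mathbf z})=\mathcal V^{(j)}_i(\mathbf z)$ for $i\ne n+j$.

**Definition 2 (Permutation equivariance).** $\mathcal V^{(j)}_i(\mathbf w^\pi)=\mathcal V^{(j)}_{\pi(i)}(\mathbf w)$ for all $i$.

**Definition 3 (Permutation invariance under the null).** $\mathcal R_j(\hat{\mathbf z})=\mathcal R_j(\mathbf z)$ and $\mathcal R_j(\mathbf w^\pi)=\mathcal R_j(\mathbf w)$.

### 3.2 Theoretical guarantee

**Theorem 1 (Bai and Jin, 2024).** *Assume that:*

*(i) for each $j\in[m]$, the observations $(Z_i)_{i\in\mathcal I_j}$ are exchangeable given $(Z_i)_{i\le n_1}$ and $(\hat Z_{n+\ell})_{\ell\ne j}$;*

*(ii) $\mathcal V$ satisfies Definitions 1 and 2;*

*(iii) $\mathcal R$ satisfies Definition 3.*

*Then the set $\mathcal S$ defined by (3) has $\mathrm{FDR}\le q$, for every $q\in(0,1)$ and each of the three pruning rules.*

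The proof is in Appendix B.1. Its only tool is the following lemma, proved in Appendix B.2.

**Lemma 2.** *Let $T$ be a real random variable with distribution function $F$, and let $h:\mathbb R\to[0,\infty)$ be nondecreasing. For every $t\ge0$,*

$$
\mathbb E\big[h(T)\,\mathbf 1\{h(T)F(T)\le t\}\big]\le t .
$$

We apply the lemma twice to the $j$-th term of (1):

(a) With $T=\xi_j$ and $h=1/(1\vee|\mathcal S|)$, the pruning contributes a factor of at most $1/\hat R_j$.

(b) With $T$ drawn from the $n_2+1$ scores and $h\equiv1$, the p-value contributes a factor of at most $q\hat R_j/m$.

The product is $q/m$. Appendix B.3 records why the same proof covers randomized scores, which Bai and Jin also allow.

## 4 Instantiation: Selection without data splitting

Bai and Jin verify Definitions 1–3 for their model-selection procedures, so Theorem 1 applies to those as it stands. For OptCS-Full, they use either a relaxed form of Definition 3 with a comparison of two BH runs, or a PRDS argument. Lemma 2 makes both unnecessary.

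OptCS-Full scores each calibration or test observation with a model trained symmetrically on all other observations. It then applies the BH procedure (Benjamini and Hochberg, 1995) to the p-values (2). The scores do not depend on $j$, and the symmetry of training gives Definition 2. Both training and scoring treat a response at or below its threshold as equal to the threshold, so the scores agree on null pairs. The next result therefore applies; its proof is in Appendix B.4.

**Proposition 3.** *Assume condition (i) of Theorem 1. Suppose that $\mathcal V^{(j)}$ is the same for all $j$, satisfies Definition 2, and takes equal values on the two members of every null pair. Then BH at level $q$, applied to the p-values (2), has $\mathrm{FDR}\le q$.*

The proof uses the fact that all p-values increase with the rank of one test score. This monotonicity is familiar from the PRDS analyses of Bates et al. (2023) and Marandon et al. (2024); see Choi (2026, Appendix D) for tied scores.

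## Appendix A Deferred discussion

The two uses of Lemma 2 correspond to two classical results contained in Theorem 1. Suppose every test point is null.

- Take $m=1$, $\mathcal R_1\equiv1$ and deterministic pruning. The theorem reads $\mathbb P(p_1\le q)\le q$, which is the validity of a conformal p-value.
- Take $\mathcal R_j\equiv m/q$ and heterogeneous pruning. Every p-value passes its threshold. In terms of the order statistics $\xi_{(r)}$, the theorem reads $\mathbb P(\xi_{(r)}\le qr/m\text{ for some }r\in[m])\le q$, which is the inequality of Simes (1986).

Any proof of Theorem 1 thus proves both results. Ours spends one application of the same lemma on each.

## Appendix B Technical proofs

### B.1 Proof of Theorem 1

Fix $j\in[m]$. We show that the $j$-th term of (1) is at most $q/m$.

**Step 1: Pruning.** Condition on all the data, including the test labels. Under heterogeneous pruning, condition also on $(\xi_\ell)_{\ell\ne j}$. The remaining pruning variables all equal $\xi_j$. Let $\mathcal S(u)$ be the output when they are set to $u\in\mathbb R$. Raising $u$ can only shrink each $A(r)$, hence can only lower $r^*$, and hence can only shrink $A(r^*)$. So $h(u)=1/(1\vee|\mathcal S(u)|)$ is nondecreasing.

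The conditional law of $\xi_j$ is either uniform or the point mass at $1$. In both cases its distribution function satisfies $F(\xi_j)=\xi_j$ almost surely. If $j\in\mathcal S$, then $p_j\le q\hat R_j/m$ and $\xi_j\hat R_j\le r^*\le|\mathcal S|$. The latter gives $h(\xi_j)F(\xi_j)\le1/\hat R_j$. Applying Lemma 2 conditionally with $t=1/\hat R_j$, and then taking expectations, we obtain

$$
\mathbb E\left[\frac{\mathbf 1\{H_j,\ j\in\mathcal S\}}{1\vee|\mathcal S|}\right]
\le\mathbb E\left[\frac{\mathbf 1\{H_j,\ p_j\le q\hat R_j/m\}}{\hat R_j}\right]. \tag{4}
$$

**Step 2: Ranks.** Put $W_i=\mathcal V_i^{(j)}(D_j)$ and $\bar R=\mathcal R_j(D_j)$, and let $\hat F$ be the empirical distribution function of $(W_i)_{i\in\mathcal I_j}$. On $H_j$, Definitions 1 and 3 give $p_j\ge\hat F(W_{n+j})$ and $\hat R_j=\bar R$.

For $i\in\mathcal I_j$, swapping positions $i$ and $n+j$ preserves the law of $D_j$, by (i). By Definitions 2 and 3, the swap turns $W_{n+j}$ into $W_i$ and leaves $\hat F$ and $\bar R$ unchanged. The right side of (4) is therefore at most

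$$
\mathbb E\left[\frac{\mathbf 1\{\hat F(W_{n+j})\le q\bar R/m\}}{\bar R}\right]
=\mathbb E\left[\frac1{\bar R}\cdot\frac1{n_2+1}\sum_{i\in\mathcal I_j}\mathbf 1\{\hat F(W_i)\le q\bar R/m\}\right]
\le\frac qm. \tag{5}
$$

The last inequality is Lemma 2, applied for each realization of the data with $T\sim\hat F$, $h\equiv1$ and $t=q\bar R/m$. Summing over $j$ completes the proof. ∎

### B.2 Proof of Lemma 2

Let $B=\{a\in\mathbb R:h(a)F(a)\le t\}$, which we may assume is nonempty. For every $a\in B$,

$$
\mathbb E\big[h(T)\mathbf 1\{T\le a\}\big]\le h(a)F(a)\le t .
$$

Take $a=\max B$ if it exists. Otherwise let $a\uparrow\sup B$ within $B$ and use monotone convergence. In either case the resulting event contains $\{T\in B\}$. ∎

### B.3 Randomized scores and zero auxiliary sizes

Bai and Jin allow $\mathcal V$ to use a random seed, independent of the data and the pruning variables. Definition 1 then holds for each seed, and Definition 2 holds as an equality in law of score vectors.

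In Step 1, condition on the seed as well. In Step 2, symmetry is used only for the equality in (5). That equality follows because, for every permutation $\pi$ of $\mathcal I_j$,

$$
\big((W_{\pi(i)})_{i\in\mathcal I_j},\ \bar R\big)
\overset d=\big((\mathcal V_i^{(j)}(D_j^\pi))_{i\in\mathcal I_j},\ \mathcal R_j(D_j^\pi)\big)
\overset d=\big((W_i)_{i\in\mathcal I_j},\ \bar R\big).
$$

The first equality is Definitions 2 and 3, conditionally on $D_j$. The second is (i). The functional $\mathcal R$ may also use the seed, provided that it agrees on null pairs for each seed and that the permutation identities for $(\mathcal V^{(j)},\mathcal R_j)$ hold jointly in law.

One may also allow $\mathcal R_j=0$. Since $p_j$ and each $\hat F(W_i)$ with $i\in\mathcal I_j$ are at least $1/(n_2+1)$, the indicators in (4) and (5) vanish whenever their denominators do. The proof then holds with the convention $0/0=0$.

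### B.4 Proof of Proposition 3

For a vector $P\in\mathbb R^m$, the set $\mathrm{BH}(P)$ is $\{\ell:P_\ell\le qr/m\}$, taken at the largest $r\in\{0,\dots,m\}$ for which it has at least $r$ elements. As in Step 1, it can only shrink when coordinates of $P$ increase.

Fix $j$, and define $W_i$ for $n_1<i\le n+m$ and $\hat F$ as in Step 2. For $x\in\mathbb R$, set

$$
P_j(x)=\hat F(x),\qquad
P_\ell(x)=\hat F(W_{n+\ell})+\frac{\mathbf 1\{x>W_{n+\ell}\}}{n_2+1}\quad(\ell\ne j).
$$

Each coordinate is nondecreasing in $x$, and hence so is $h(x)=1/(1\vee|\mathrm{BH}(P(x))|)$.

On $H_j$ the observed scores are the $W_i$, so (2) gives $(p_1,\dots,p_m)=P(W_{n+j})$. If in addition $j\in\mathcal S$, then $p_j\le q|\mathcal S|/m$, which means $h(W_{n+j})\hat F(W_{n+j})\le q/m$.

The swaps of Step 2 fix $\hat F$ and every $W_{n+\ell}$ with $\ell\ne j$, so they also fix the function $h$. Therefore

$$
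\mathbb E\left[\frac{\mathbf 1\{H_j,\ j\in\mathcal S\}}{1\vee|\mathcal S|}\right]
\le\mathbb E\left[\frac1{n_2+1}\sum_{i\in\mathcal I_j}h(W_i)\,\mathbf 1\Big\{h(W_i)\hat F(W_i)\le\frac qm\Big\}\right]
\le\frac qm,
$$

by Lemma 2 with $T\sim\hat F$. Summing over $j$ gives $\mathrm{FDR}\le q$. ∎
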